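# The set of time changes for which a stochastic differential equation is stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the scalar equation $\mathrm dX=\rho(X)\,\mathrm dt+f(X)\,\mathrm dE_t+g(X)\,\mathrm dB_{E_t}$, where $E_t$ is the inverse of a strictly increasing subordinator independent of $B$. The coefficients are Lipschitz and vanish at the origin, and $g$ vanishes nowhere else. We determine which sets of subordinators can be the set on which the trivial solution is stochastically stable. They are exactly the $F_\sigma$ sets whose deterministic members form an interval, and each is obtained with $C^\infty$ coefficients. In particular, for inverse $\beta$-stable subordinators, some equation of this class is stable exactly when $\beta$ is rational, and none is stable exactly when $\beta$ is irrational. We also show that any two disjoint compact sets of such subordinators are separated by a linear system with constant coefficients, in a dimension depending on the sets.

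## 1. Introduction

Stability in probability of a stochastic differential equation (SDE) is usually established with a Lyapunov function or, for an autonomous scalar equation, with the scale function; see [4, 11]. Kobayashi [5] developed a calculus for SDEs with two clocks, such as
$$
\mathrm dX(t)=\rho(X(t))\,\mathrm dt+f(X(t))\,\mathrm dE_t+g(X(t))\,\mathrm dB_{E_t},\qquad X(0)=x,\tag{1}
$$
where $E_t$ is an inverse subordinator. Wu [17] studied their stability when $E_t$ is the inverse of a $\beta$-stable subordinator, allowing the coefficients to depend on $(t,E_t)$ as well. The basic criterion of [17] asks for a positive definite function $V(t_1,t_2,x)$ with
$$
L_1V:=V_{t_1}+\rho V_x\le0,\qquad L_2V:=V_{t_2}+fV_x+\tfrac12g^2V_{xx}\le0.\tag{2}
$$
Nane and Ni extended this criterion to Lévy noise and general inverse subordinators [12], and proved pathwise decay estimates for mixed stable subordinators [13].

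The index $\beta$ does not appear in (2). When $\rho=0$ this is as it should be, because the duality used in [17] reduces (1) to an equation without a time change. When $\rho\ne0$, it leaves a question open: *for fixed coefficients, what can the set of time changes that make (1) stable look like?* A smaller $\beta$ gives the $\mathrm dt$ term more weight in the long run, so one might expect at most one critical index. We ask the question for autonomous coefficients, since coefficients depending on $(t,E_t)$ can read $\beta$ off the ratio $\log E_t/\log t$.

This paper gives the complete answer for scalar Lipschitz equations whose diffusion coefficient vanishes only at the equilibrium. The set must be a countable union of closed sets, and the deterministic time changes in it must form an interval. There is no other restriction, even for $C^\infty$ coefficients (Theorem 3.1). In particular, the possible sets of indices $\beta$ are exactly the $F_\sigma$ subsets of $(0,1)$. The coefficients constructed are flat at the origin. However, stability on one compact set of time changes and instability on a disjoint one can already be obtained with a linear system of sufficiently high dimension (Theorem 3.2). Two examples close the paper.

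The closest earlier result known to us concerns a different model. Lawley, Mattingly and Reed [10] constructed randomly switched linear systems with an arbitrarily large finite number of changes of stability as the switching rate varies; see also [2]. Repeated reversals of a current under a change of parameter are also familiar for ratchets [3]. We know of no earlier characterization of the possible stability sets of (1). Our proof adapts two classical ideas: scale functions of processes with one-sided jumps [9], and the duality between peak functions and representing measures [14].

## 2. Time-changed equations and their clocks

Let $\mathcal B$ be the set of Bernstein functions
$$
\phi(\lambda)=q+\theta\lambda+\int_0^\infty(1-e^{-\lambda t})\,\nu(\mathrm dt),\qquad\lambda>0,
$$
where $q,\theta\ge0$ and $\int(1\wedge t)\,\nu(\mathrm dt)<\infty$. Give $\mathcal B$ the metrizable topology of locally uniform convergence on $(0,\infty)$. Bernstein functions are nondecreasing and concave, and a finite pointwise limit of Bernstein functions is again one [16, Chapter 3]. Hence convergence in $\mathcal B$ is pointwise convergence, and $\mathcal B_n=\{\phi:\phi(1)\le n\}$ is compact.

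Put $\bar\nu(t)=\nu(t,\infty)$ and
$$
\psi(\lambda)=\frac{\phi(\lambda)}{\lambda}=\theta+\int_0^\infty e^{-\lambda t}\,(q+\bar\nu(t))\,\mathrm dt.\tag{3}
$$
Let $\mathcal D$ be the closed ray of linear functions $\theta\lambda$, $\theta\ge0$. The function $\psi$ decreases to $\theta$, and $\psi>\theta$ everywhere unless $\phi\in\mathcal D$.

The subspace
$$
\mathcal C=\{\phi\in\mathcal B:\ q=0,\ \phi(\infty)=\infty\}
$$
consists of the Laplace exponents of strictly increasing subordinators $U$, so that $\mathbb Ee^{-\lambda U(s)}=e^{-s\phi(\lambda)}$. We call its elements *clocks*. The inverse $E_t=\inf\{s:U(s)>t\}$ is continuous and tends to infinity. The $\beta$-stable clock is $\lambda^\beta$. The clocks in $\mathcal D$ are the deterministic ones, $E_t=t/\theta$.

**Assumption 2.1.** The functions $\rho,f,g:\mathbf R\to\mathbf R$ are Lipschitz with constant $K$, they vanish at $0$, and $g(x)\neq0$ for $x\ne0$.

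This assumption is in force whenever (1) is discussed. Let $B$ be a Brownian motion independent of $U$, and let $\mathcal F_s$ be the usual augmentation of $\sigma(B_r:r\le s)\vee\sigma(U)$. Equation (1) has a unique continuous $\mathcal F_{E_t}$-adapted solution $X(t,x)$ [5, Lemma 4.1].

The difference of two solutions solves a homogeneous linear equation with bounded coefficients, so it is a multiple of a stochastic exponential. Thus $X(t,x)$ is strictly increasing in $x$ and has the sign of $x$. Since $-X$ solves an equation of the same class, statements proved for $x>0$ have counterparts for $x<0$.

Let $\Phi_t$ be the flow of $\dot x=\rho(x)$. The first lemma is the form that duality takes when $\rho\ne0$. The resulting equation is of Marcus type; compare [7].

**Lemma 2.1.** *The process $Y(s)=X(U(s))$ is a Markov process in the filtration generated by $(B,U)$, and*
$$
Y(s)=x+\int_0^s(f+\theta\rho)(Y(r))\,\mathrm dr+\int_0^sg(Y(r))\,\mathrm dB_r+\sum_{r\le s}\big[\Phi_{\Delta U(r)}(Y(r-))-Y(r-)\big].\tag{4}
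$$
*Moreover $\sup|X|=\sup|Y|$, and $X(t)\to0$ if and only if $Y(s)\to0$.*

*Proof.* On $[U(s-),U(s)]$ we have $E_t=s$, so $X$ follows the flow there and is monotone. Hence $X(t)$ lies between $Y(E_t-)$ and $Y(E_t)$, which gives the last assertions.

Evaluate (1) at $t=U(s)$. The integrals against $\mathrm dE$ and $\mathrm dB_E$ become $\int_0^sf(Y)\,\mathrm dr$ and $\int_0^sg(Y)\,\mathrm dB$ by the time-change formulas [15, Section V.1]. In the $\mathrm dt$ integral, the jump intervals of $U$ contribute the sum in (4). Lebesgue measure on their complement is the image of $\theta\,\mathrm dr$ under $U$, which gives the remaining term.

The Picard iterates for $X$ on $[0,U(s)]$ use only the paths of $B$ and $U$ on $[0,s]$, so $Y$ is adapted to the stated filtration. The map $x\mapsto\Phi_t(x)-x$ is Lipschitz with constant $e^{Kt}-1$. Thus (4) is a Lipschitz SDE driven by $B$ and the Poisson measure of the jumps of $U$, with the jumps larger than $1$ interlaced. Its unique solution is Markov [1, Chapter 6]. ∎

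By Itô's formula, the generator of $Y$ is
$$
\mathcal L_\phi v(x)=\tfrac12g^2v''(x)+(f+\theta\rho)v'(x)+\int_0^\infty\big[v(\Phi_t(x))-v(x)\big]\,\nu(\mathrm dt).
$$

**Lemma 2.2.** *For every clock and every $x>0$, almost surely either $X(t,x)\to0$ or $\sup_tX(t,x)=\infty$.*

*Proof.* For $r,y>0$ put
$$
u_r(y)=\mathbb P\{\sup_tX(t,y)\le r\}.
$$
This is nonincreasing in $y$. We first show that $u_r(y)<1$. We may assume that $y<r$ and, replacing $B$ by $-B$ if necessary, that $g>0$ on $(0,\infty)$.

Choose $T$ with $\mathbb P\{U(1)\le T\}\ge3/4$. For $c>0$ let $\mathrm d\mathbb Q=e^{cB_1-c^2/2}\,\mathrm d\mathbb P$. Under $\mathbb Q$ the law of $U$ is unchanged and $W_s=B_s-c(s\wedge1)$ is a Brownian motion independent of $U$. For $t\le U(1)$, Itô's formula gives
$$
\log X(t,y)\ge\log y-Kt-K-\tfrac12K^2+M_t+c\int_0^t\frac{g(X)}{X}\,\mathrm dE,
$$
where $M_t=\int_0^t(g(X)/X)\,\mathrm dW_E$ and $\langle M\rangle_{U(1)}\le K^2$.

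By Doob's inequality, with $\mathbb Q$-probability at least $1/2$ we have $U(1)\le T$ and $|M|\le2K$ on $[0,U(1)]$. On this event $X\ge\eta:=y\exp(-KT-3K-K^2/2)$ on $[0,U(1)]$. If also $X\le r$ there, then
$$
\log r\ge\log\eta+c\min_{\eta\le z\le r}g(z)/z,
$$
which fails for large $c$. Since $\mathbb Q$ and $\mathbb P$ are equivalent, $u_r(y)<1$.

Now let $A=\{\sup Y\le r\}$. The conditional probability of $A$ given $(B,U)$ up to time $s$ is at most $u_r(Y(s))$. By Lévy's zero–one law, $u_r(Y(s))\to1$ almost surely on $A$ as $s\to\infty$ through the rationals. The first part and right-continuity give $Y(s)\to0$ on $A$. Finally let $r\to\infty$. ∎

**Lemma 2.3.** *For each $x$, the probability $p_\phi(x)=\mathbb P\{\sup_t|X(t,x)|\le1\}$ is an upper semicontinuous function of $\phi\in\mathcal C$.*

*Proof.* We use the following case of [8, Theorem 5.4]. Suppose that continuous semimartingales $Z^n=M^n+A^n$, starting from $0$, converge in law to $Z$. Suppose also that for each $t$ the expectations of $\langle M^n\rangle_t$ and of the variation of $A^n$ on $[0,t]$ are bounded in $n$. Then, for Lipschitz $F$ and a fixed initial value, the solutions of $\mathrm dX^n=F(X^n)\,\mathrm dZ^n$ converge in law to the solution of $\mathrm dX=F(X)\,\mathrm dZ$.

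Let $\phi_n\to\phi$ in $\mathcal C$. The finite-dimensional laws of the subordinators converge, so we may realize them, independently of $B$, with $U_n(s)\to U(s)$ almost surely for all rational $s$. Since $U$ is strictly increasing, $E^n_t\to E_t$ for every $t$. The convergence is locally uniform because the functions are monotone and the limit is continuous. Hence $Z^n=(t,E^n_t,B_{E^n_t})$ converges locally uniformly. Also
$$
\mathbb EE^n_t\le\int_0^\infty\mathbb P\{U_n(s)\le t\}\,\mathrm ds\le e^t/\phi_n(1),
$$
which is bounded in $n$. The solutions therefore converge in law. The set of paths bounded by $1$ in absolute value is closed, so $\limsup p_{\phi_n}(x)\le p_\phi(x)$. ∎

## 3. Stability sets of equations driven by a time-changed Brownian motion

We begin with the definitions and four lemmas.

**Definition 3.1** ([11, 17]). The trivial solution is *stochastically stable* if $\mathbb P\{\sup_t|X(t,x)|>r\}\to0$ as $x\to0$, for every $r>0$. It is *globally stochastically asymptotically stable* if, in addition, $X(t,x)\to0$ almost surely for every $x$.

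**Definition 3.2.** The *stability set* of $(\rho,f,g)$ is the set of clocks $\phi\in\mathcal C$ for which the trivial solution of (1) is stochastically stable.

**Lemma 3.1.** *A clock $\phi$ belongs to the stability set if and only if $p_\phi(1/k)\ge1/2$ and $p_\phi(-1/k)\ge1/2$ for some integer $k\ge1$.*

*Proof.* Necessity is clear. Conversely, start from $x=1/k$. By Lemma 2.2, $Y(s)\to0$ with probability at least $1/2$. Given $r>0$, the event $A=\{\sup_{s\ge n}Y(s)\le r\}$ therefore has positive probability for some $n$. As in the proof of Lemma 2.2, $u_r(Y(s))\to1$ on $A$ along the rationals. Since $Y>0$ and $u_r$ is nonincreasing, $u_r(0+)=1$. The negative half-line is treated in the same way. ∎

For $a,b>0$ and $\phi\in\mathcal B$, let $\kappa_{a,b}(\phi)$ be the unique positive solution of
$$
\kappa=a+b\,\psi(\kappa).\tag{5}
$$
The map $\kappa\mapsto\kappa-b\psi(\kappa)$ has slope at least $1$. It follows that $\kappa_{a,b}$ is continuous on $\mathcal B$ and that
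$$
a\le\kappa_{a,b}(\phi)\le a+b\psi(a).\tag{6}
$$
Let $\mathcal H$ be the real linear span of the functions $\kappa_{a,b}$.

The next lemma describes one cell of the construction. Across the cell, the slope of a harmonic function changes by a factor whose logarithm is approximately a large multiple of $\kappa_{a,b}(\phi)$. The multiple grows as the coefficients shrink, and this is what allows smooth coefficients.

**Lemma 3.2.** *Let $I=[x_-,x_+]$ have length $\ell$. Let $\zeta$ be smooth with support in the interior of $I$, with $0\le\zeta\le1$ and $\zeta=1$ on an interval of length $\ell'$. Let $a,b,\varepsilon>0$ and $\sigma\in\{-1,1\}$, and suppose that on $I$*
$$
\rho=\sigma\varepsilon\zeta,\qquad f=\frac ab\,\rho,\qquad g=\varepsilon\sqrt{2/b}.
$$
*Then for every $\phi\in\mathcal C$ there is $v\in C^2(I)$ with $\mathcal L_\phi v=0$ on $I$ whose derivative $w$ is positive, monotone, and constant near each endpoint. It satisfies $w(x_-)=e^{\sigma H}w(x_+)$, where $H\ge0$ and, with $\kappa=\kappa_{a,b}(\phi)$,*
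$$
\frac{\kappa\ell'}{\varepsilon}-\log\Big(1+\frac{\kappa\ell}{\varepsilon}\Big)\le H\le\frac{\kappa\ell}{\varepsilon}.\tag{7}
$$

*Proof.* The flow preserves $I$. By reflection we may take $\sigma=-1$. Use the coordinate $z=(x-x_-)/\varepsilon\in[0,\ell/\varepsilon]$, keeping the names $\zeta,\Phi,w$. The flow is now $\dot z=-\zeta(z)$, and $\mathcal L_\phi v=0$ becomes $w'=Tw$, where
$$
Tw(z)=(a+b\theta)\zeta(z)w(z)+b\int_0^\infty\!\!\int_{\Phi_t(z)}^zw(u)\,\mathrm du\;\nu(\mathrm dt).
$$
The operator $T$ is positive. Since $\Phi_t(z)\ge(z-t)\vee0$, for $w\ge0$ we have
$$
Tw(z)\le(a+b\theta)w(z)+b\int_0^zw(u)\bar\nu(z-u)\,\mathrm du.
$$
By (3) and (5), $T$ applied to $e^{\kappa z}$ is at most $\kappa e^{\kappa z}$. Hence the iterates $w_0=1$, $w_{n+1}=1+\int_0^zTw_n$ increase to a solution of $w=1+\int_0^zTw$ with $w\le e^{\kappa z}$.

This $w$ is continuous and nondecreasing. By dominated convergence $Tw$ is continuous, and it vanishes where $\zeta=0$. Thus $w$ is $C^1$ and constant near the endpoints, and $H=\log w(\ell/\varepsilon)$ satisfies the upper bound in (7).

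For the lower bound, let $\zeta=1$ on $[z_0,z_0+L]$, where $L=\ell'/\varepsilon$, and put $\tilde w(z)=w(z_0+z)$. On $[0,L]$,
$$
\tilde w'(z)\ge(a+b\theta)\tilde w(z)+b\int_0^z\tilde w(u)\bar\nu(z-u)\,\mathrm du.
$$
Define
$$
R(u)=b\int_u^\infty e^{-\kappa t}\bar\nu(t)\,\mathrm dt,\qquad Q(z)=e^{-\kappa z}\tilde w(z)+\int_0^ze^{-\kappa u}\tilde w(u)R(z-u)\,\mathrm du.
$$
Then $R(0)=\kappa-a-b\theta$ by (5), and so
$$
e^{\kappa z}Q'(z)=\tilde w'(z)-(a+b\theta)\tilde w(z)-b\int_0^z\tilde w(u)\bar\nu(z-u)\,\mathrm du\ge0.
$$
Since $\bar\nu$ is nonincreasing, $e^{\kappa u}R(u)\le R(0)\le\kappa$. Since $\tilde w$ is nondecreasing, it follows that
$$
1\le Q(0)\le Q(L)\le e^{-\kappa L}\,\tilde w(L)\,(1+\kappa L).
$$
This gives the lower bound in (7). ∎

The following lemma is the main step. It shows that finitely many cells can single out any non-deterministic clock.

**Lemma 3.3.** *Let $N\subset\mathcal B$ be compact and let $\phi_0\in\mathcal B\setminus N$. If $\phi_0\in\mathcal D$, assume also that $\phi_0$ is not in the convex hull of $N\cap\mathcal D$. Then there is $h\in\mathcal H$ with $h(\phi_0)>0$ and $h<0$ on $N$.*

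*Proof.* We may assume that $N$ is nonempty. By (6), $\kappa_{1,b}\to1$ uniformly on compact sets as $b\to0$. It therefore suffices to find $h\in\mathcal H$ with $h(\phi_0)>\max_Nh$.

Suppose there is none. Then $h|_N\mapsto h(\phi_0)$ is a well-defined linear functional dominated by the maximum. By the Hahn–Banach and Riesz theorems, there is a probability measure $\mu$ on $N$ with
$$
\int\kappa_{a,b}(\phi)\,\mu(\mathrm d\phi)=\kappa_{a,b}(\phi_0)\qquad\text{for all }a,b>0.\tag{8}
$$

Fix $a$. By (3), $\psi$ is holomorphic in the right half-plane and $|\psi(z)|\le\psi(\operatorname{Re}z)$. So there is $M$ such that $|\psi|\le M$ on the disc $|z-a|\le a/2$, for all $\phi\in N\cup\{\phi_0\}$. For $bM<a/2$, Lagrange's inversion formula applied to (5) gives
$$
\kappa_{a,b}(\phi)=a+\sum_{k\ge1}\frac{b^k}{k!}\,\frac{\mathrm d^{k-1}}{\mathrm da^{k-1}}\big[\psi(a)^k\big].
$$
By Cauchy's estimate the $k$th term is at most $(bM)^k(2/a)^{k-1}$ in absolute value. We may thus integrate term by term, and Cauchy's estimate also allows differentiation under the integral sign. Comparing coefficients of $b^k$ in (8) shows that the function
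$$
D_k(a)=\int\psi(a)^k\,\mathrm d\mu-\psi_0(a)^k
$$
satisfies $D_k^{(k-1)}=0$ on $(0,\infty)$. So $D_1=0$, and every $D_k$ is a polynomial. Being bounded on $[1,\infty)$, it is constant. Letting $a\to\infty$ identifies the constant:
$$
\int\psi(a)^k\,\mathrm d\mu+\theta_0^k=\int\theta^k\,\mathrm d\mu+\psi_0(a)^k,\qquad k\ge1,\ a>0.
$$
Let $\mu_a$ and $\mu_\infty$ be the laws of $\psi(a)$ and $\theta$ under $\mu$. Compactly supported measures are determined by their mass and moments, so
$$
\mu_a+\delta_{\theta_0}=\mu_\infty+\delta_{\psi_0(a)}.\tag{9}
$$

If $\phi_0\notin\mathcal D$, then $\psi_0(a)\neq\theta_0$, and (9) forces $\mu_a=\delta_{\psi_0(a)}$. Applying this to all rational $a$ gives $\mu=\delta_{\phi_0}$, which contradicts $\phi_0\notin N$.

If $\phi_0\in\mathcal D$, then (9) gives $\int(\psi(1)-\theta)\,\mathrm d\mu=0$, so $\mu$ is carried by $N\cap\mathcal D$. Now $D_1=0$ says that $\int\theta\,\mathrm d\mu=\theta_0$. Thus $\phi_0$ is in the convex hull of $N\cap\mathcal D$, again a contradiction. ∎

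**Lemma 3.4.** *Let $S$ be an $F_\sigma$ subset of $\mathcal C$ such that $S\cap\mathcal D$ is convex. There are nonzero $h_m\in\mathcal H$ and compact sets $P_m,N_m\subset\mathcal B$, $m\ge1$, such that*

1) *$h_m>0$ on $P_m$ and $h_m<0$ on $N_m$;*
2) *each $\phi\in S$ lies in $N_m$ for all but finitely many $m$;*
3) *each $\phi\in\mathcal C\setminus S$ lies in $P_m$ for infinitely many $m$.*

*Proof.* Call a pair $(A,N)$ of compact sets admissible if every $\phi_0\in A$ satisfies the hypotheses of Lemma 3.3 for $N$. By compactness, $A$ is then a finite union of compact sets $P$, each with an $h\in\mathcal H$ that is positive on $P$ and negative on $N$. If $A$ is empty, take $P=\emptyset$ and $h=-\kappa_{1,1}$. It is therefore enough to find a sequence of admissible pairs such that each $\phi\in S$ lies in all but finitely many of the sets $N$, and each $\phi\in\mathcal C\setminus S$ lies in infinitely many of the sets $A$.

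Write $S$ as an increasing union of relatively closed sets $F_n\subset\mathcal C$. Let $S_n$ be the closure in $\mathcal B$ of $\{\phi\in F_n:1/n\le\phi(1)\le n\}$. These sets are compact and increasing, and $S=\mathcal C\cap\bigcup S_n$. A linear function in $S_n$ is nonzero and hence a clock, so $S_n\cap\mathcal D\subset S$.

The set $(\mathcal C\cap\mathcal D)\setminus S$ consists of at most two intervals, so it is an increasing union of compact sets $A_n$. The pairs $(A_n,S_n)$ are admissible because $S\cap\mathcal D$ is convex. They form the first family.

For the second family, put $O_n=\mathcal B\setminus(S_n\cup\mathcal D)$, and define on this open set
$$
\chi_n(\phi)=\phi(1)+\frac1{\operatorname{dist}(\phi,S_n\cup\mathcal D)}.
$$
For $n,j\ge1$ let
$$
A_{n,j}=\{\phi\in O_n:j-1\le\chi_n\le j\},\qquad N_{n,j}=\mathcal B_{n+j}\setminus\{\phi\in O_n:\chi_n>j-2\}.
$$
These sets are compact and disjoint, and $A_{n,j}$ does not meet $\mathcal D$. So the pair is admissible.

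Let $\phi\in S$. It lies in all but finitely many $S_n$, hence in only finitely many $O_n$. For each such $n$, the inequality $\chi_n(\phi)>j-2$ holds for only finitely many $j$. Also $\phi\in\mathcal B_{n+j}$ for all but finitely many $(n,j)$. Thus $\phi$ lies in all but finitely many $N_{n,j}$.

Finally let $\phi\in\mathcal C\setminus S$. If $\phi\in\mathcal D$, it lies in $A_n$ for all large $n$. Otherwise, for every $n$ it lies in some $A_{n,j}$. ∎

We can now characterize the stability sets.

**Theorem 3.1.** *For a set $S\subset\mathcal C$ the following are equivalent.*

1) *$S$ is the stability set of some coefficients satisfying Assumption 2.1.*
2) *$S$ is an $F_\sigma$ subset of $\mathcal C$, and $\{\theta>0:\theta\lambda\in S\}$ is an interval, possibly empty or a single point.*
3) *There are odd $C^\infty$ functions $\rho,f,g$, bounded together with each derivative and satisfying Assumption 2.1, with the following property. For $\phi\in S$ the trivial solution of (1) is globally stochastically asymptotically stable. For $\phi\in\mathcal C\setminus S$ and every $x\ne0$, almost surely $\sup_t|X(t,x)|=\infty$.*

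*Proof.* Clearly 3) implies 1).

Assume 1). By Lemma 3.1,
$$
S=\bigcup_{k\ge1}\{\phi\in\mathcal C:\ p_\phi(1/k)\ge1/2,\ p_\phi(-1/k)\ge1/2\},
$$
and these sets are closed in $\mathcal C$ by Lemma 2.3. For $\phi=\theta\lambda$, the process $Y$ is a regular diffusion on $(0,\infty)$ with scale density
$$
w_\theta(x)=\exp\int_x^1\frac{2(f+\theta\rho)}{g^2}\,\mathrm dy.
$$
For $0<x<1$ we have $p_\phi(x)=\int_x^1w_\theta\big/\int_0^1w_\theta$, which is zero if the denominator is infinite. By Lemma 3.1, stability is equivalent to the finiteness of $\int_0^1w_\theta$ and of the corresponding integral on the negative side. Both integrals are convex in $\theta$. This proves 2).

Assume 2), and take $h_m,P_m,N_m$ from Lemma 3.4.

*Step 1: the coefficients.* Put $x_m=2^{-m}$. We construct functions $\rho_m,f_m,g_m$ by induction on $m\ge1$, suppressing $m$ in the auxiliary data. Write
$$
h_m=\sum_{i=1}^kc_i\kappa_i,\qquad\kappa_i=\kappa_{a_i,b_i},\quad c_i\ne0,
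$$
with the negative coefficients listed first. In $[\frac54x_m,\frac74x_m]$ choose disjoint closed intervals $I_1,\dots,I_k$, called cells, of a common length $\ell$ and numbered from right to left. For $\ell'<\ell$, choose a cutoff $\zeta_i$ in $I_i$ as in Lemma 3.2.

Choose also a smooth $\gamma\ge0$ with support in $(\frac78x_m,\frac52x_m)$ that is positive on $[x_m,2x_m]$ and equals $\ell\sqrt{2/b_i}/|c_i|$ on $I_i$. Its support meets no cell of another stage. For $\Lambda>0$ put $\varepsilon_i=\ell/(\Lambda|c_i|)$, $\sigma_i=\operatorname{sgn}c_i$, and
$$
\rho_m=\sum_i\sigma_i\varepsilon_i\zeta_i,\qquad f_m=\sum_i\frac{a_i}{b_i}\sigma_i\varepsilon_i\zeta_i,\qquad g_m=\frac\gamma\Lambda.
$$

Lemma 3.2 applies in each $I_i$ and gives a number $H_i(\phi)$. Let $G_m=\sum_i\sigma_iH_i$. By (7),
$$
\Big|\frac{G_m}{\Lambda}-h_m\Big|\le\sum_i\Big[\Big(1-\frac{\ell'}\ell\Big)|c_i|\kappa_i+\frac{\log(1+\Lambda|c_i|\kappa_i)}{\Lambda}\Big]\qquad\text{on }\mathcal C.
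$$
On the compact set $P_m\cup N_m$, the $\kappa_i$ are bounded and $|h_m|$ is bounded away from zero. By (7) again, the earlier functions $G_1,\dots,G_{m-1}$ are bounded on $P_m\cap\mathcal C$. So, taking first $\ell'$ close to $\ell$ and then $\Lambda$ large, we obtain
$$
G_m\le0\ \text{ on }N_m\cap\mathcal C,\qquad G_1+\dots+G_m\ge m\ \text{ on }P_m\cap\mathcal C.\tag{10}
$$
The functions $\rho_m,f_m,g_m$ are proportional to $1/\Lambda$, so we may also require that their $C^m$ norms be at most $2^{-m}$.

Let $g_0\ge0$ be smooth, supported in $(\frac78,\infty)$, and equal to $1$ on $[1,\infty)$. The series $\sum_{m\ge1}\rho_m$, $\sum_{m\ge1}f_m$ and $\sum_{m\ge0}g_m$ converge in every $C^k$ norm on $\mathbf R$, and their sums vanish on $(-\infty,0]$. Let $\rho,f,g$ be the odd functions that agree with these sums on $[0,\infty)$. They have the required regularity, and $g>0$ on $(0,\infty)$. By oddness it is enough to consider $x>0$.

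*Step 2: a harmonic function.* Fix $\phi\in\mathcal C$. Define a positive $C^1$ function $w$ on $(0,\infty)$ from right to left. It equals $1$ on $[1,\infty)$, it is constant between cells, and on each cell it is a multiple of the function $w$ of Lemma 3.2. Then
$$
w=e^{G_1+\dots+G_m}\qquad\text{on }[x_m,\tfrac54x_m].\tag{11}
$$
Let $v$ be a primitive of $w$. The flow preserves each cell, and $\rho=f=0$ outside the cells. Therefore $\mathcal L_\phi v=0$ on $(0,\infty)$.

Every jump of $Y$ stays inside one cell, so $Y$ leaves $(x_n,n)$ without overshoot. These exit times tend to infinity, since $X$ is continuous and positive. Itô's formula now shows that $v(Y)$ is a local martingale.

*Step 3: clocks in $S$.* Let $\phi\in S$. By (10) and Lemma 3.4, $G_m(\phi)\le0$ for all large $m$. As $x$ moves from $2x_m$ down to $x_m$, the value $w(x)$ first decreases and then increases, because the cells with $\sigma_i=-1$ come first. It ends at $e^{G_m}w(2x_m)$. Hence $w\le w(2x_m)$ on $[x_m,2x_m]$ for all large $m$, and $w$ is bounded.

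We may therefore take $v(x)=\int_0^xw$. The maximal inequality for the nonnegative supermartingale $v(Y)$, together with Lemma 2.1, gives
$$
\mathbb P\{\sup_tX(t,x)>r\}\le v(x)/v(r).
$$
Letting $x\to0$ proves stochastic stability. Letting $r\to\infty$ shows that every solution is almost surely bounded, so it tends to zero by Lemma 2.2.

*Step 4: clocks outside $S$.* Let $\phi\in\mathcal C\setminus S$. By (10), (11) and Lemma 3.4, the integral of $w$ over $[x_m,\frac54x_m]$ is at least $1/4$ for infinitely many $m$. Thus $v(0+)=-\infty$.

Let $r>x\vee1$ and $\tau=\inf\{s:Y(s)\ge r\}$. The process $v(r)-v(Y(s\wedge\tau))$ is a nonnegative local martingale, so it has a finite limit almost surely. On $\{\tau=\infty\}$, Lemma 2.2 gives $Y(s)\to0$, which would make the limit infinite. Hence $\tau<\infty$ almost surely. Since $r$ can be arbitrarily large, 3) follows. ∎

For the time changes considered in [17], the interval condition disappears.

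**Corollary 3.1.** *Let $J\subset(0,1)$. There are coefficients satisfying Assumption 2.1 for which (1), with the inverse $\beta$-stable subordinator, is stochastically stable exactly for $\beta\in J$, if and only if $J$ is an $F_\sigma$ set. The coefficients can then be chosen $C^\infty$, with global stochastic asymptotic stability for $\beta\in J$ and almost surely unbounded nonzero solutions for $\beta\notin J$.*

*Proof.* The map $\beta\mapsto\lambda^\beta$ is a continuous injection of $(0,1)$ into $\mathcal C\setminus\mathcal D$. The preimage of an $F_\sigma$ set is $F_\sigma$. Conversely, an $F_\sigma$ subset of $(0,1)$ is a countable union of compact sets, and so is its image. Apply Theorem 3.1. ∎

The next theorem shows that, in higher dimensions, an arbitrary pattern on two compact sets needs neither degenerate nor nonlinear coefficients. It also shows that the interval condition of Theorem 3.1 does not extend to systems.

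**Theorem 3.2.** *Let $P,N\subset\mathcal C$ be disjoint compact sets. There are constant square matrices $A,F$, of a size depending on $P$ and $N$, and a number $\varepsilon>0$, such that the fundamental matrix $\Psi(t)$ of*
$$
\mathrm dX=AX\,\mathrm dt+FX\,\mathrm dE_t+X\,\mathrm dB_{E_t}
$$
*satisfies, almost surely,*
$$
\limsup_{t\to\infty}\frac{\log\|\Psi(t)\|}{E_t}\le-\varepsilon\ \text{ if }\phi\in N,\qquad\liminf_{t\to\infty}\frac{\log\|\Psi(t)\|}{E_t}\ge\varepsilon\ \text{ if }\phi\in P.
$$
*In particular, the trivial solution is globally stochastically asymptotically stable for $\phi\in N$ and is not stochastically stable for $\phi\in P$.*

*Proof.* The substitution $X=e^{B_{E_t}}x$ removes the Brownian term and replaces $F$ by $F-\frac12I$. Since $B_s/s\to0$, it suffices to construct a system without a Brownian term.

The continuous functions $\phi\mapsto1/(1+\phi(\omega))$, $\omega>0$, separate the points of $\mathcal C$. By the Stone–Weierstrass theorem, some polynomial $h$ in finitely many of them satisfies $h\le-2$ on $N$ and $h\ge2$ on $P$. Listing its monomials together with their initial subproducts, write
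$$
h=\sum_{j=0}^nc_jm_j,\qquad m_0=1,\qquad m_j=\frac{m_{\pi(j)}}{1+\phi(\omega_j)}\quad\text{with }\pi(j)<j.
$$
Put $C=\sum_j2^j|c_j|$, and choose $\varepsilon>0$ with $2\varepsilon C\le1$ and $2\varepsilon C^2\le1$. Consider
$$
\mathrm dx_0=\varepsilon\sum_{j=0}^nc_jx_j\,\mathrm dE_t,\qquad\mathrm dx_j=-\omega_jx_j\,\mathrm dt+(x_{\pi(j)}-x_j)\,\mathrm dE_t,\quad1\le j\le n.\tag{12}
$$
With $z_j=x_j/x_0$ and $\xi=\varepsilon\sum_jc_jz_j$, this becomes
$$
\mathrm d\log x_0=\xi\,\mathrm dE_t,\qquad\mathrm dz_j=-\omega_jz_j\,\mathrm dt+\big(z_{\pi(j)}-(1+\xi)z_j\big)\,\mathrm dE_t.
$$

On the box $\{0\le z_j\le2^j,\ 1\le j\le n\}$ we have $|\xi|\le\varepsilon C\le1/2$. So both coefficients in the equation for $z_j$ are nonpositive on the face $z_j=2^j$ and nonnegative on the face $z_j=0$. With $t+E_t$ as independent variable, the system is an ordinary differential equation driven by a time-dependent convex combination of these two smooth fields. The box is therefore invariant.

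Start in the box with $x_0>0$, and put $Z_j(s)=z_j(U(s))$. Changing time as in (4) and compensating the jumps gives
$$
Z_j(s)-Z_j(0)=\int_0^s\Big[Z_{\pi(j)}(r)-\big(1+\xi(U(r))+\phi(\omega_j)\big)Z_j(r)\Big]\mathrm dr+M_j(s).
$$
Here $M_j$ is a martingale with $\langle M_j\rangle_s\le4^j\phi(\omega_j)s$, so $M_j(s)/s\to0$ almost surely. Hence the quantities
$$
e_j=\limsup_{s\to\infty}\Big|\frac1s\int_0^sZ_j(r)\,\mathrm dr-m_j(\phi)\Big|
$$
satisfy $e_0=0$ and $e_j\le e_{\pi(j)}+2^j\varepsilon C$. By induction $e_j\le2^{j+1}\varepsilon C$, and therefore
$$
\limsup_{t\to\infty}\Big|\frac{\log x_0(t)}{E_t}-\varepsilon h(\phi)\Big|\le2\varepsilon^2C^2\le\varepsilon.\tag{13}
$$

On the cone over the box, $|x|$ is comparable to $x_0$. This cone contains a basis of $\mathbf R^{n+1}$, so (13) also holds for the norm of the fundamental matrix. This proves the two limits. For $\phi\in N$, the function $\|\Psi(t)\|$ is almost surely bounded and tends to zero, which gives the stability assertion. For $\phi\in P$, every nonzero solution starting in the cone is unbounded. ∎

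## 4. Examples

The first example applies Theorem 3.1 to particular sets of clocks. The second is an explicit linear system whose stability is not monotone in $\beta$.

**Example 4.1.** All equations in this example are of the form (1) and satisfy Assumption 2.1.

(a) The rationals in $(0,1)$ form an $F_\sigma$ set, and by Baire's theorem the irrationals do not. So some equation with $C^\infty$ coefficients is stochastically stable exactly for rational $\beta$, while no equation is stochastically stable exactly for irrational $\beta$.

(b) For any clock $\phi_0$, the set $\{\phi_0\}$ satisfies condition 2) of Theorem 3.1. Thus, over this class of equations, stability under one clock implies stability under no other. If $\phi_0$ is not deterministic, the open set $\mathcal C\setminus\{\phi_0\}$ also satisfies 2). For instance, there is a smooth equation that is unstable for the gamma clock $\log(1+\lambda)$ and globally stochastically asymptotically stable for every other clock.

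(c) Take $S=\{\lambda^\beta:0<\beta<1\}$. The resulting smooth equation is globally stochastically asymptotically stable for every $\beta$. Yet no positive definite $C^{1,1,2}$ function $V$ satisfies (2) near $x=0$. Otherwise $V(t,t,x)$ would be a Lyapunov function for the Itô equation obtained by taking $E_t=t$. That equation would then be stochastically stable [11, Section 4.2], although the clock $\phi(\lambda)=\lambda$ is not in $S$. So (2) is not necessary even for stability at all indices simultaneously.

**Example 4.2.** Let $E_t$ be the inverse $\beta$-stable subordinator, and consider
$$
\begin{aligned}
\mathrm dx_0&=10^{-4}\big(\tfrac19x_0-x_1+x_2\big)\,\mathrm dE_t,\\
\mathrm dx_1&=-16\,x_1\,\mathrm dt+(x_0-x_1)\,\mathrm dE_t,\\
\mathrm dx_2&=-256\,x_2\,\mathrm dt+(x_0-x_2)\,\mathrm dE_t.
\end{aligned}
$$
This is (12) with $\varepsilon=10^{-4}$, $C<7$ and
$$
h(\beta)=\frac19-\frac1{1+16^\beta}+\frac1{1+256^\beta}.
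$$
Since $2\varepsilon C^2<0.01$, estimate (13) shows that the sign of $h$ decides stability whenever $|h|>0.01$. We have
$$
h(\tfrac18)=\tfrac{13}9-\sqrt2>0.03,\qquad h(\tfrac12)=-\tfrac{23}{765}<-0.03,\qquad h(\tfrac34)=\tfrac1{65}>0.01.
$$
The trivial solution is therefore globally stochastically asymptotically stable for $\beta=1/2$, and is not stochastically stable for $\beta=1/8$ or $\beta=3/4$.

## References

[1] D. Applebaum, *Lévy Processes and Stochastic Calculus*, 2nd ed., Cambridge University Press, 2009.

[2] M. Benaïm, S. Le Borgne, F. Malrieu, P.-A. Zitt, On the stability of planar randomly switched systems, *Ann. Appl. Probab.* 24 (2014) 292–311.

[3] P. Jung, J. G. Kissner, P. Hänggi, Regular and chaotic transport in asymmetric periodic potentials: inertia ratchets, *Phys. Rev. Lett.* 76 (1996) 3436–3439. See also [6].

[4] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed., Springer, 2012.

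[5] K. Kobayashi, Stochastic calculus for a time-changed semimartingale and the associated stochastic differential equations, *J. Theoret. Probab.* 24 (2011) 789–820.

[6] M. Kostur, J. Łuczka, Multiple current reversal in Brownian ratchets, *Phys. Rev. E* 63 (2001) 021101.

[7] T. G. Kurtz, É. Pardoux, P. Protter, Stratonovich stochastic differential equations driven by general semimartingales, *Ann. Inst. H. Poincaré Probab. Statist.* 31 (1995) 351–377.

[8] T. G. Kurtz, P. Protter, Weak limit theorems for stochastic integrals and stochastic differential equations, *Ann. Probab.* 19 (1991) 1035–1070.

[9] A. E. Kyprianou, *Fluctuations of Lévy Processes with Applications*, 2nd ed., Springer, 2014.

[10] S. D. Lawley, J. C. Mattingly, M. C. Reed, Sensitivity to switching rates in stochastically switched ODEs, *Commun. Math. Sci.* 12 (2014) 1343–1352.

[11] X. Mao, *Stochastic Differential Equations and Applications*, 2nd ed., Horwood, 2007.

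[12] E. Nane, Y. Ni, Stability of the solution of stochastic differential equation driven by time-changed Lévy noise, *Proc. Amer. Math. Soc.* 145 (2017) 3085–3104.

[13] E. Nane, Y. Ni, Path stability of stochastic differential equations driven by time-changed Lévy noises, *ALEA Lat. Am. J. Probab. Math. Stat.* 15 (2018) 479–507.

[14] R. R. Phelps, *Lectures on Choquet's Theorem*, 2nd ed., Springer, 2001.

[15] D. Revuz, M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

[16] R. L. Schilling, R. Song, Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed., De Gruyter, 2012.

[17] Q. Wu, Stability of stochastic differential equations with respect to time-changed Brownian motions, arXiv:1602.08160, 2016.
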